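\documentclass[10pt,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,dsfont}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remarks}{Remarks}
\newcommand{\bE}{\mathds{E}}
\newcommand{\bR}{\mathds{R}}
\newcommand{\id}{\mathds{1}}
\newcommand{\mc}{\mathcal}
\newcommand{\mb}{\mathbf}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\def\argmax{\operatornamewithlimits{arg\,max}}

\title{A Gibbs Steady State for Learning-based\\ Age-Efficient Scheduling in Wireless Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Maximum-weight schedulers that add a reward estimate to the Age-of-Information (AoI) of each link trade regret against freshness, but their performance is known mainly through Lyapunov bounds. In this paper, we ask for the joint distribution of the ages under such a scheduler. When deliveries are memoryless, we show that the stationary density is proportional to the exponential of minus the maximum weight, for arbitrary interference constraints and ON-OFF fading. The formula is exact in continuous time. Under a mild nondegeneracy condition, it is also the limit of the slotted learning algorithm as the per-slot success probabilities tend to zero. We use it to prove that the squared coefficients of variation of the $N$ inter-delivery times sum to at most $2m$, where $m$ counts the independent capacity constraints that can bind while all links are served. As a result, with tuned offsets, the factor two in the standard AoI guarantee is paid on at most $2m$ links instead of all $N$. In a $k\times k$ switch with unit rates, the mean age of each link is below $k/2+2$, against a lower bound of $k/2$. We also find the exact constants in the regret-age tradeoff.
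\end{abstract}

\section{Introduction}

A controller that collects sensor data over a shared wireless medium needs packets that are both valuable and recent. Li \cite{li2021} modeled this as a combinatorial bandit problem and proposed the Learning-based Age-Efficient Scheduling (LAES) Algorithm. It gives link $n$ the weight $Z_n+\eta w_n$, where $Z_n$ is the age of the link and $w_n$ is an Upper Confidence Bound (UCB) on its mean reward, and it serves a feasible set of maximum weight. The analysis in \cite{li2021} bounds the average total age of $N$ links by $O(N^2(\eta+1))$ and the long-run regret per slot by $N/\eta$.

These bounds do not say which links become stale, whether the regret really falls as $\eta$ grows, or how far the algorithm is from the best policy on a given network. All of these depend on a more basic question: \emph{what is the steady-state distribution of the ages under the LAES Algorithm?}

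An explicit answer seems unlikely, since the ages are coupled through a combinatorial optimization problem. We show that there is one when deliveries are memoryless, and that it comes from the additive form of the LAES weight. Our contributions are the following.

$\bullet$ We show that the ages have a stationary density proportional to $e^{-h(\mb z+\eta\bmu)}$, where $h$ is the expected maximum weight and $\bmu$ is the vector of mean rewards (cf. Proposition \ref{prop:gibbs}). We also show that this law governs the slotted algorithm, with its UCB estimates, when success probabilities are small (cf. Proposition \ref{prop:slot}).

$\bullet$ We prove that every rate vector in the interior of the capacity region is obtained by adding suitable constants to the ages. Each link then has a stochastically smaller age than under the randomized policy with the same rates (cf. Proposition \ref{prop:dom}).

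$\bullet$ We bound the total irregularity of the deliveries by a dimension $m$ of the network, uniformly in the rates and rewards (cf. Proposition \ref{prop:regular}). This improves on the factor-two guarantee of \cite{talak2020} in the memoryless regime. It also shows that no policy with the same regret beats the LAES Algorithm in the geometric mean of the ages by a factor larger than $2^{4m/N}$ (cf. Proposition \ref{prop:opt}).

$\bullet$ We show that the regret rate is monotone in $\eta$ and equals $(d+o(1))/\eta$, where $d$ is the number of links that no reward-optimal policy serves (cf. Proposition \ref{prop:trade}). The total age is not monotone in $\eta$.

Our formulas concern the continuous-time model and the limit of small success probabilities. They do not cover perfectly reliable transmissions in slots of fixed length, which is the main case treated in \cite{li2021}.

Section \ref{sec:related} discusses earlier work, and Section \ref{sec:model} gives the model. Section \ref{sec:analysis} states the results, Section \ref{sec:examples} works out examples, and Section \ref{sec:conclusion} concludes. Complete proofs are in the appendices.

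\section{Related Work and Context}
\label{sec:related}

Two lines of research are close to ours. We review them and then explain our method.

\textbf{(a) Guarantees for Age-based Scheduling:} Under general interference constraints, the best guarantee that we know of is the factor two achieved by a stationary randomized policy \cite{talak2020}. In broadcast networks, maximum-weight scheduling with suitably scaled ages does at least as well as the best such policy in weighted mean age \cite{kadota2019}. Talak et al. \cite{talak2018} proved a factor of four for quadratic age weights under general interference. They observed much better performance when few links can be active together, and expected that sharper bounds exist. The LAES Algorithm has since been extended to fairness constraints \cite{wu2025} and to head-of-line ages \cite{steiger2026}, again by drift analysis. None of these works gives the distribution of the ages under maximum-weight scheduling.

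\textbf{(b) Explicit Stationary Distributions:} Stochastic hybrid systems give age distributions when updates are driven by an autonomous finite-state Markov chain \cite{yates2020,abd2022}. For maximum-weight scheduling, the distribution has been evaluated numerically \cite{numerical2022}. The closest exact result is the product form of Adan and Weiss \cite{adan2012} for assigning jobs to the longest idle compatible server. In our terms, it describes the order of the ages when $\eta=0$, the rates are equal, and one link is served at a time. With rewards or general interference, the order of the ages is no longer a Markov chain. Gibbs distributions over \emph{schedules} are well known in random access, and we borrow from Jiang and Walrand \cite{jiang2010} the idea of matching rates by optimizing a log-partition function. Event rates given by the partial derivatives of a potential are also the basis of the Zig-Zag sampler \cite{bierkens2019}.

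\textbf{(c) Our Approach:} The vector of delivery rates chosen by a maximum-weight rule is the gradient of the maximum weight. When each weight is an age plus a constant, it is also a gradient with respect to the ages. Since a delivery resets an age completely, the probability flow then balances separately along each coordinate. This argument fails in general for quadratic or unequally scaled ages. The resulting density is log-concave, and it is flat along most coordinates when $m\ll N$. These two properties give our performance bounds.

\section{System Model}
\label{sec:model}

There are $N$ links. The set $\mc S\subseteq\{0,1\}^N$ of feasible schedules contains every single link and is closed under removing links. The ON-OFF channel vector $\mb C(t)\in\{0,1\}^N$ is independently and identically distributed (i.i.d.) over slots and is observed before the schedule $\mb S(t)$ is chosen. We assume $p_n\triangleq\Pr\{C_n(t)=1\}>0$. The packet values of link $n$ are i.i.d. in $[0,1]$ with unknown mean $\mu_n$, independently of the channels.

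Each slot has length $\epsilon\le1$. Link $n$ delivers a packet in slot $t$ if $S_n(t)C_n(t)B_n(t)=1$. Here the $B_n(t)$ are Bernoulli variables with known means $\epsilon\lambda_n>0$. They are independent of each other and of everything else, and are not observed before the decision. Ages are measured in units of time. They start from $Z_n(0)=0$ and evolve as
\begin{align}
Z_n(t+1)=\begin{cases}\epsilon&\text{if link $n$ delivers in slot $t$};\\ Z_n(t)+\epsilon&\text{otherwise}.\end{cases}
\end{align}
Let $H_n(t)$ be the number of packets delivered over link $n$ before slot $t$, and let $\overline\mu_n(t)$ be their mean value. The UCB estimate is $w_n(t)\triangleq\min\{\overline\mu_n(t)+\sqrt{3\log t/(2H_n(t))},1\}$, with $w_n(t)=1$ if $H_n(t)=0$. The LAES Algorithm selects, with a fixed tie-breaking rule,
\begin{align}
\label{eqn:laes}
\widehat{\mb S}(t)\in\argmax_{\mb S\in\mc S}\sum_{n=1}^N\left(Z_n(t)+\eta w_n(t)\right)\lambda_nC_n(t)S_n .
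\end{align}
The case $\epsilon=\lambda_n=1$ is the model of \cite{li2021}. The case $C_n(t)\equiv1$, which we call \emph{non-fading}, is the model with unknown channel state mentioned there and studied in \cite{talak2020,talak2018}.

The \emph{capacity region} $\Lambda$ consists of the vectors $(\lambda_n\bE[C_nS_n])_{n=1}^N$, where $\mb S$ is any random schedule that may depend on $\mb C$. It is a polytope with nonempty interior, and it is closed under decreasing coordinates within $\bR_+^N$. For $\mb y\in\bR^N$, the \emph{maximum weight} is
\begin{align}
h(\mb y)\triangleq\max_{\mb x\in\Lambda}\ip{\mb y}{\mb x}=\bE\Big[\max_{\mb S\in\mc S}\sum_{n=1}^Ny_n\lambda_nC_nS_n\Big].
\end{align}
This function is convex, nondecreasing and positively homogeneous. Let $\mb g(\mb y)\in\Lambda$ be the rate vector of the maximum-weight rule with weights $\mb y$. Then $\ip{\mb y}{\mb g(\mb y)}=h(\mb y)$, so $\mb g(\mb y)$ is a subgradient of $h$ at $\mb y$.

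The \emph{average ages} and the \emph{regret rate} of a policy are
\begin{align*}
A_n\triangleq\limsup_{T\to\infty}\frac1T\sum_{t=1}^{T}\bE[Z_n(t)],\qquad
r\triangleq\limsup_{T\to\infty}\frac1T\sum_{t=0}^{T-1}\Big(h(\bmu)-\sum_{n=1}^N\mu_n\lambda_n\bE[C_n(t)S_n(t)]\Big).
\end{align*}

Finally, for an \emph{offset} vector $\mb a\in\bR^N$, we define the \emph{continuous-time age process} $\mb Y(s)$ on $\bR_+^N$. All coordinates grow at unit speed, and coordinate $n$ resets to zero at rate $g_n(\mb Y(s)+\mb a)$, one reset at a time. The LAES Algorithm corresponds to $\mb a=\eta\bmu$. We write $\mb e_n$ for the $n$th unit vector and $\mb 1_{\mc A}$ for the indicator vector of a set $\mc A$ of links. Inequalities between vectors are coordinatewise.

\section{Steady State and Performance Analysis}
\label{sec:analysis}

We first identify the steady state and then derive its consequences. Define the probability density
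\begin{align}
\label{eqn:gibbs}
\pi_{\mb a}(\mb z)\triangleq\frac{e^{-h(\mb z+\mb a)}}{\Phi(\mb a)}\quad\text{on }\bR_+^N,\qquad\text{where}\quad\Phi(\mb a)\triangleq\int_{\mb y\ge\mb a}e^{-h(\mb y)}d\mb y .
\end{align}
The next condition is needed only for uniqueness and convergence.

\begin{assumption}
\label{ass}
Every nonempty set $\mc A$ of links contains a link $n$ with $h(\mb 1_{\mc A})>h(\mb 1_{\mc A\setminus\{n\}})$.
\end{assumption}

It holds if the channels are independent with all $p_n<1$, because each link is then sometimes the only one that is ON. It also holds in a non-fading network whose rates $\lambda_n$ have distinct subset sums, because the best schedule inside $\mc A$ is then unique. This covers almost every rate vector.

\begin{proposition}
\label{prop:gibbs}
[Gibbs Steady State] For every network and every $\mb a\in\bR^N$, the density $\pi_{\mb a}$ is stationary for $\mb Y(s)$. Under Assumption \ref{ass}, it is the only stationary distribution, and there are $\kappa_1,\kappa_2>0$ such that
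\begin{align*}
\big\|\Pr\{\mb Y(s)\in\cdot\mid\mb Y(0)=\mb z\}-\pi_{\mb a}\big\|_{\rm TV}\le\kappa_1(1+\|\mb z\|_1)e^{-\kappa_2s}\quad\text{for all $\mb z$ and $s$}.
\end{align*}
\end{proposition}
\begin{IEEEproof}
We compute the contribution of the paths with at most one reset, and then apply Harris' theorem. See Appendix \ref{app:gibbs}.
\end{IEEEproof}

\begin{remarks}
For $\mb a=\mb 0$, homogeneity shows that the stationary maximum weight has the Gamma distribution with shape $N$ and unit scale, whatever the topology, rates and fading.
\end{remarks}

\begin{remarks}
\label{rem:unique}
Uniqueness can fail without Assumption \ref{ass}. In a fully-connected non-fading network with equal rates and $\mb a=\mb 0$, the links keep their cyclic order forever. Since $\pi_{\mb a}$ and its moments are continuous in the rates, it is still the limit of the unique steady states under vanishing perturbations of the rates.
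\end{remarks}

From now on, $\mb Y$ without a time argument has density $\pi_{\mb a}$, and $\mb x=\mb x(\mb a)\triangleq\bE[\mb g(\mb Y+\mb a)]$ is the vector of stationary delivery rates.

\begin{proposition}
\label{prop:slot}
[Slotted Learning] Let Assumption \ref{ass} hold, fix $\eta\ge0$, and let $\mb a=\eta\bmu$. Under the LAES Algorithm, for every Lipschitz function $f$ and every link $n$,
\begin{align*}
\lim_{\epsilon\to0}\limsup_{t\to\infty}\Big(\big|\bE[f(\mb Z(t))]-\bE[f(\mb Y)]\big|+\big|\lambda_n\bE[C_n(t)\widehat S_n(t)]-x_n\big|\Big)=0 .
\end{align*}
The same holds for any $\mb a\in\bR^N$ if $\eta w_n(t)$ is replaced by $a_n$ in \eqref{eqn:laes}.
\end{proposition}
\begin{IEEEproof}
The ages are rarely close to a tie, which allows us to couple the two processes. See Appendix \ref{app:slot}.
\end{IEEEproof}

\begin{remarks}
If at most one link is served per slot and the slot lengths are i.i.d. exponential with unit mean, then the ages under fixed offsets are exactly the process $\mb Y(s)$. In that case the success probabilities need not be small.
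\end{remarks}

Next, we study individual links. Let $L_n$ be the age of link $n$ at a typical delivery, that is, its inter-delivery time:
\begin{align*}
\Pr\{L_n>s\}\triangleq\bE\big[g_n(\mb Y+\mb a)\id_{\{Y_n>s\}}\big]/x_n .
\end{align*}
Let $c_n^2\triangleq\mathrm{Var}(L_n)/\bE[L_n]^2$. The usual renewal identities, verified in Appendix \ref{app:dom}, are
\begin{align}
\label{eqn:renewal}
\bE[L_n]=\frac1{x_n},\qquad\bE[Y_n]=\frac{1+c_n^2}{2x_n}.
\end{align}
Periodic deliveries have $c_n=0$, and Poisson deliveries have $c_n=1$. This difference is the source of the factor two in \cite{talak2020}.

\begin{proposition}
\label{prop:dom}
[Dominance over Randomized Policies] For every $\mb a$ and every $\mb z\ge\mb 0$,
\begin{align*}
\Pr\{\mb Y\ge\mb z\}\le e^{-\ip{\mb x(\mb a)}{\mb z}} .
\end{align*}
In particular, $c_n\le1$ for all $n$. Moreover, every interior point of $\Lambda$ equals $\mb x(\mb a)$ for some $\mb a$.
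\end{proposition}
\begin{IEEEproof}
The function $-\log\Phi$ is convex and has gradient $\mb x(\mb a)$. See Appendix \ref{app:dom}.
\end{IEEEproof}

The right-hand side above is the tail of the ages under the stationary randomized policy with the same rates. Hence additive offsets match any interior throughput requirement without virtual queues, and they do at least as well as that policy for every nondecreasing age penalty on every link.

Much more is true when many links share few constraints.

\begin{definition}
A weight vector $\mb u$ is \emph{balanced} if $\ip{\mb u}{\mb x'}=h(\mb u)$ for some $\mb x'\in\Lambda$ whose coordinates are all positive. The balanced vectors form a finite union of normal cones of $\Lambda$. The \emph{price dimension} $m$ is the largest dimension of these cones.
\end{definition}

Equivalently, $m$ is the largest number of linearly independent constraints of $\Lambda$ that are tight at a strictly positive rate vector. Table \ref{table:m} gives bounds, which are justified in Section \ref{sec:examples}.

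\begin{table}[h!]
\centering
\begin{tabular}{|l|c|}
\hline
Non-fading network & Upper bound on $m$\\
\hline\hline
Fully-connected & $1$\\ \hline
At most $K$ active links & $K$\\ \hline
Matchings of a bipartite graph with $J$ nodes & $J-1$\\ \hline
Matchings of any graph with $J$ nodes & $3J/2$\\ \hline
\end{tabular}
\caption{Price dimension of common interference models.}
\label{table:m}
\end{table}

\begin{proposition}
\label{prop:regular}
[Nearly Periodic Deliveries] For every network and every $\mb a\in\bR^N$,
\begin{align*}
\sum_{n=1}^Nc_n^2\le2m .
\end{align*}
\end{proposition}
\begin{IEEEproof}
We raise the weights as far as possible without changing the maximum weight. All but $m$ of them rise strictly, and each of these ages is conditionally uniform below its raised value. See Appendix \ref{app:regular}.
\end{IEEEproof}

Let $r(\eta)\triangleq h(\bmu)-\ip{\bmu}{\mb x(\eta\bmu)}$ be the steady-state regret rate of the LAES Algorithm.

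\begin{proposition}
\label{prop:opt}
[Near Optimality] Consider any policy, for any slot length, with finite average ages $A_n$ and regret rate $r$. The policy may know $\bmu$.

(i) If $r\le r(\eta)$, then for $\mb a=\eta\bmu$,
\begin{align*}
\Big(\prod_{n=1}^N\frac{\bE[Y_n]}{A_n}\Big)^{1/N}\le2^{\min\{1,\,4m/N\}} .
\end{align*}

(ii) For every $\delta\in(0,1)$, there is an offset vector with regret rate at most $r+\delta h(\bmu)$ such that, for all weights $\omega_n\ge0$,
\begin{align*}
(1-\delta)\sum_{n=1}^N\omega_n\bE[Y_n]\le\sum_{n=1}^N\omega_nA_n+\max_{|\mc A|\le2m}\sum_{n\in\mc A}\omega_nA_n .
\end{align*}
\end{proposition}
\begin{IEEEproof}
We compare with periodic deliveries at the rates of the given policy. See Appendix \ref{app:opt}.
\end{IEEEproof}

\begin{remarks}
Part (i) requires no tuning. When $m\ll N$, every value of $\eta$ places the LAES Algorithm near the optimal frontier between regret and the geometric mean of the ages. For matchings in a graph of average degree $D$, the ratio is at most $2^{12/D}$. Part (ii) uses offsets that depend on the target rates. It charges the $2m$ most costly links twice, whereas a factor-two guarantee charges all links twice. With independent observed fading and all $p_n<1$, every positive vector is balanced. Then $m=N$, and both parts reduce to the factor two.
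\end{remarks}

Lastly, we describe the dependence on $\eta$. Call link $n$ \emph{starved} if $x'_n=0$ for every $\mb x'\in\Lambda$ with $\ip{\bmu}{\mb x'}=h(\bmu)$. Let $\mc D$ be the set of starved links, let $d\triangleq|\mc D|$, and define the $d$-dimensional polytope
\begin{align*}
\mc P\triangleq\{\mb v\ge\mb 0:\ v_n=0\text{ for }n\notin\mc D,\ \ h(\bmu+\mb v)=h(\bmu)\}.
\end{align*}

\begin{proposition}
\label{prop:trade}
[Exact Tradeoff] The function $r(\eta)$ is nonincreasing. For $\mb a=\eta\bmu$,
\begin{align*}
\lim_{\eta\to\infty}\eta\,r(\eta)=d,\qquad\lim_{\eta\to\infty}\frac{\bE[\mb Y]}{\eta}=\mathrm{centroid}(\mc P).
\end{align*}
The mean age of each link outside $\mc D$ converges to a finite limit.
\end{proposition}
\begin{IEEEproof}
We rescale the starved coordinates in \eqref{eqn:gibbs}. See Appendix \ref{app:trade}.
\end{IEEEproof}

\begin{remarks}
Each starved link thus costs $1/\eta$ in regret rate, regardless of its reward gap, and the constant $N$ in the drift bound is replaced by $d$. For two interfering non-fading links with equal rates and $\mu_1>\mu_2$, the age of link 2 is asymptotic to $\eta(\mu_1-\mu_2)/2$. This agrees with the informal calculation in \cite{li2021}.
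\end{remarks}

\section{Examples}
\label{sec:examples}

\textbf{(a) Fully-connected non-fading network.} Here $h(\mb y)=\max_n\lambda_ny_n$ for $\mb y\ge\mb 0$. Put $\nu_n\triangleq\eta\lambda_n\mu_n$. Writing $e^{-h}=\int_h^\infty e^{-s}ds$ gives the following description of \eqref{eqn:gibbs}. Draw $M$ from the density $q(s)\propto e^{-s}\prod_n(s-\nu_n)$ on $s>\max_n\nu_n$. Given $M$, the variables $\lambda_nY_n$ are independent and uniform on $[0,M-\nu_n]$. Hence
\begin{align}
\label{eqn:clique}
\bE[Y_n]=\frac{\bE[M]-\nu_n}{2\lambda_n},\qquad x_n=\lambda_n\bE\Big[\frac1{M-\nu_n}\Big].
\end{align}
Since $\sum_n(s-\nu_n)^{-1}=1+q'(s)/q(s)$, integration by parts gives
\begin{align*}
\sum_{n=1}^Nc_n^2=\bE\Big[\sum_{n=1}^N\frac{\bE[M]-M}{M-\nu_n}\Big]=\int(\bE[M]-s)q'(s)\,ds=1
\end{align*}
for all rates, rewards and $\eta$. A union of $m$ such networks that do not interfere has $\sum_nc_n^2=m$. So Proposition \ref{prop:regular} is tight up to the factor two.

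Table \ref{table:five} evaluates \eqref{eqn:clique} for unit rates and the rewards $\bmu=(0.9,0.8,0.5,0.7,0.2)$ used in \cite{li2021}. Equal rates are understood as in Remarks \ref{rem:unique}. Proposition \ref{prop:trade} gives $r(\eta)\sim4/\eta$ and a total age asymptotic to $0.7\eta$.

\begin{table}[h!]
\centering
\begin{tabular}{|c||c|c|c|c|c|}
\hline
$\eta$ & 0 & 10 & 50 & 100 & 200\\ \hline\hline
Regret rate & 0.2800 & 0.1771 & 0.0660 & 0.0363 & 0.0191\\ \hline
Total age & 15.00 & 17.57 & 41.75 & 75.92 & 145.47\\ \hline
\end{tabular}
\caption{Values computed from the Gibbs density for five links.}
\label{table:five}
\end{table}

A larger $\eta$ can also \emph{reduce} the total age. Take $\bmu=\mb e_1$ and let $\lambda_1\to0$ with $\nu_1$ and the other rates fixed. The total age is then asymptotic to $(\bE[M]-\nu_1)/(2\lambda_1)$. The numerator is $N+1$ at $\nu_1=0$ and tends to $2$ as $\nu_1\to\infty$. Thus raising $\eta$ can divide the total age by nearly $(N+1)/2$.

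\textbf{(b) At most $K<N$ active links.} The constraints are $x_n/\lambda_n\le1$ and $\sum_nx_n/\lambda_n\le K$. At a positive vector, at most $K-1$ constraints of the first kind are tight. Hence $m\le K$.

\textbf{(c) Matchings.} In a bipartite graph, $\Lambda$ is described by the $J$ node constraints. These are linearly dependent, so $m\le J-1$.

For a general graph, rescale to unit rates. The normal cones are rational, so it suffices to consider integer balanced vectors $\mb u$. The dual of the maximum-weight matching problem has an optimal solution supported on the nodes and on a laminar family of odd sets of size at least three \cite{cunningham1978}. Such a family has at most $J/2$ members. By complementary slackness with a positive optimal vector, $\mb u$ is a combination of these at most $3J/2$ constraint vectors. Hence $m\le3J/2$.

Now consider a $k\times k$ switch with $\eta=0$, where $N=k^2$ and $m\le2k-1$. The law of $(\lambda_nY_n)_n$ does not depend on the rates and is invariant under row and column permutations. The selected matching is almost surely perfect. Therefore $x_n=\lambda_n/k$ and all $c_n$ are equal. Proposition \ref{prop:regular} gives $c_n^2<4/k$, and \eqref{eqn:renewal} gives
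\begin{align}
\frac k2\le\lambda_n\bE[Y_n]<\frac k2+2\qquad\text{for every link }n.
\end{align}
With unit rates, every policy has a mean age per link of at least $k/2$ (cf. \eqref{eqn:lower}), and the best stationary randomized policy achieves $k$.

\section{Conclusion}
\label{sec:conclusion}

We showed that, with memoryless deliveries, the ages under the LAES Algorithm follow a Gibbs distribution whose energy is the maximum weight itself. The formula gives link-by-link dominance over randomized policies, near optimality when the price dimension is small, and the exact constants in the regret-age tradeoff. We have not obtained a rate of convergence in $\epsilon$. We also do not know whether $2m$ can be replaced by $m$ in Proposition \ref{prop:regular}, or whether a similar bound holds for reliable slotted transmissions.

\appendices

\section{Proof of Proposition \ref{prop:gibbs}}
\label{app:gibbs}

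Let $W(\mb z)\triangleq h(\mb z+\mb a)$, $V(\mb z)\triangleq\|\mb z\|_1$, $\overline\lambda\triangleq\sum_n\lambda_n$ and $\theta\triangleq\min_n\lambda_np_n/N$. Write $\pi=\pi_{\mb a}$, and let $P_s$ be the transition kernel of $\mb Y(s)$. The function $h$ is $\overline\lambda$-Lipschitz in the maximum norm, and $h(\mb z)\ge\theta V(\mb z)$ for $\mb z\ge\mb 0$. Hence $\Phi(\mb a)<\infty$ and $\pi(\mb z)=O(e^{-\theta V(\mb z)})$.

\emph{Stationarity.} Since $\mb g$ is a subgradient of $h$, we have $W(\mb z+s\mb v)-W(\mb z)=\int_0^s\ip{\mb v}{\mb g(\mb z+u\mb v+\mb a)}du$ along every line. In particular,
\begin{align}
\label{eqn:flux}
\int_s^\infty g_n(\mb z+u\mb e_n+\mb a)\,\pi(\mb z+u\mb e_n)\,du=\pi(\mb z+s\mb e_n).
\end{align}
Also, the probability of no reset during time $s$, starting from $\mb z$, is $e^{W(\mb z)-W(\mb z+s\mb 1)}$. Start the process from $\pi$. At time $s$, the paths without a reset then contribute exactly the density $\pi(\mb z)$ on $\{\mb z>s\mb 1\}$.

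Next, fix $\mb z$ with $z_n<s<z_j$ for all $j\ne n$, and put $\mb z^\circ\triangleq\mb z-z_n\mb 1$. A path with a single reset reaches $\mb z$ by jumping at time $s-z_n$ from $\mb z^\circ+u\mb e_n$ to $\mb z^\circ$, for some $u>s-z_n$. These paths contribute the density
\begin{align*}
e^{W(\mb z^\circ)-W(\mb z)}\int_{s-z_n}^\infty g_n(\mb z^\circ+u\mb e_n+\mb a)\pi(\mb z^\circ+u\mb e_n)du
\stackrel{(a)}{=}\pi(\mb z)e^{W(\mb z^\circ)-W(\mb z^\circ+(s-z_n)\mb e_n)}
\stackrel{(b)}{\ge}e^{-\lambda_ns}\pi(\mb z),
\end{align*}
where $(a)$ uses \eqref{eqn:flux} and $(b)$ uses $g_n\le\lambda_n$. Under $\pi$, some coordinate is below $s$ with probability $O(s)$, and two coordinates are below $s$ with probability $O(s^2)$. Therefore $\|\pi P_s-\pi\|_{\rm TV}=O(s^2)$. Markov kernels contract total variation, so for every $s$,
\begin{align*}
\|\pi P_s-\pi\|_{\rm TV}\le k\|\pi P_{s/k}-\pi\|_{\rm TV}\to0\quad\text{as }k\to\infty .
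\end{align*}

\emph{Convergence.} We use Harris' theorem in the following form \cite{hairer2011}. Suppose that a kernel $P$ satisfies $PV\le V/2+K_0$. Suppose also that, for some $R_0>4K_0$, all the measures $P(\mb z,\cdot)$ with $V(\mb z)\le R_0$ dominate a common nonzero measure. Then $P$ has a unique stationary distribution, and $P^k(\mb z,\cdot)$ converges to it geometrically in total variation, with a prefactor $O(1+V(\mb z))$.

For $\mb z\ge\mb 0$ and $\|\mb a\|_\infty\le\alpha$, the optimality of $\mb g(\mb z+\mb a)$ gives
\begin{align}
\label{eqn:drift}
\ip{\mb z}{\mb g(\mb z+\mb a)}\ge\ip{\mb z}{\mb g(\mb z)}+\ip{\mb a}{\mb g(\mb z)-\mb g(\mb z+\mb a)}\ge\theta V(\mb z)-\alpha\overline\lambda .
\end{align}
The drift of $V$ is $N-\ip{\mb z}{\mb g(\mb z+\mb a)}$. With $b\triangleq N+\alpha\overline\lambda$, we obtain $P_sV\le e^{-\theta s}V+b/\theta$.

By Assumption \ref{ass}, we can relabel the links so that the sets $\mc A_j\triangleq\{j,\ldots,N\}$ satisfy $h(\mb 1_{\mc A_j})-h(\mb 1_{\mc A_{j+1}})\ge\gamma$ for all $j$ and some $\gamma>0$. Start from any $\mb z$ with $V(\mb z)\le5b/\theta$. Consider the paths whose only resets in $[0,R+1]$ are those of links $1,\ldots,N$, at times $R<s_1<\cdots<s_N<R+1$. Just before $s_j$, the weight vector $\mb y$ is within distance $\xi\triangleq5b/\theta+1+\alpha$ of $R\mb 1_{\mc A_j}$ in the maximum norm. By the subgradient inequality, for large $R$,
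\begin{align*}
g_j(\mb y)\ge\frac{h(\mb y)-h(\mb y-R\mb e_j)}R\ge\gamma-\frac{2\overline\lambda\xi}{R}\ge\frac\gamma2 .
\end{align*}
Hence these paths have density at least $(\gamma/2)^Ne^{-\overline\lambda(R+1)}$ in $(s_1,\ldots,s_N)$. Their final state $(R+1-s_j)_j$ does not depend on $\mb z$. So Harris' theorem applies to $P_{R+1}$ for large $R$, with $K_0=b/\theta$. Contraction of total variation extends the bound to all times.

\section{Proof of Proposition \ref{prop:slot}}
\label{app:slot}

Let $\mb a(t)$ be the offset used in slot $t$. In both cases of the proposition, $\|\mb a(t)\|_\infty\le\alpha$ for a constant $\alpha$. Given the past, link $n$ delivers in slot $t$ with probability $\epsilon g_n(\mb Z(t)+\mb a(t))$.

\emph{Step 1: Moments.} Let $V_t\triangleq V(\mb Z(t))$. By \eqref{eqn:drift}, $\bE[V_{t+1}\mid\text{past}]\le(1-\epsilon\theta)V_t+\epsilon b$. Thus $\bE[V_t]\le b/\theta$. Since $V_{t+1}\le V_t+N\epsilon$, we also have
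\begin{align*}
\bE[V_{t+1}^2]\le\bE[(V_t+N\epsilon)V_{t+1}]\le(1-\epsilon\theta)\bE[V_t^2]+\epsilon\big((N+b)b/\theta+Nb\big).
\end{align*}
So $\bE[V_t^2]$ is bounded uniformly in $t$ and $\epsilon$.

\emph{Step 2: Learning.} Under any policy, the sequence $Z_n(1),\ldots,Z_n(T)$ splits into at most $H_n(T)+1$ runs of the form $\epsilon,2\epsilon,\ldots,\ell\epsilon$. By the Cauchy-Schwarz inequality,
\begin{align}
\label{eqn:runs}
\frac1T\sum_{t=1}^TZ_n(t)\ge\frac{\epsilon T}{2(H_n(T)+1)} .
\end{align}
With Step 1, this gives $\bE[1/(H_n(T)+1)]\le2b/(\theta\epsilon T)$. Hence, for fixed $\epsilon$, $H_n(T)\to\infty$ almost surely and $\log T/H_n(T)\to0$ in probability. The delivered values of each link are i.i.d., so the strong law gives $\mb a(t)\to\mb a$ in probability.

\emph{Step 3: Near ties.} The map $\mb g$ is locally constant outside a finite union $\mc H$ of hyperplanes. Let $\mc K_\delta$ be the set of $\mb z$ such that $\mb z+\mb a$ is within distance $2\delta$ of $\mc H$ in the maximum norm. For $1\le k<t$, the event $Z_n(t)=k\epsilon$ requires $B_n(t-k)=1$. Therefore, when $\epsilon t>R$, each point of $\epsilon\mathds Z^N\cap[0,R]^N$ has probability at most $\prod_n\epsilon\lambda_n$. Counting lattice points and using Step 1, we get
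\begin{align*}
\rho(\delta)\triangleq\limsup_{\epsilon\to0}\limsup_{t\to\infty}\Pr\{\mb Z(t)\in\mc K_\delta\}\le\mathrm{vol}(\mc K_\delta\cap[0,R]^N)\prod_n\lambda_n+\frac b{\theta R}
\end{align*}
for every $R$. Thus $\rho(\delta)\to0$ as $\delta\to0$.

\emph{Step 4: Coupling.} Fix $s>0$ and let $\epsilon\le\delta$. Start the continuous-time process from $\mb Z(t-\lceil s/\epsilon\rceil)$, and run both processes for $\lceil s/\epsilon\rceil$ slots. Call them \emph{close} at a slot boundary if they differ by at most $\epsilon$ in every coordinate. Call slot $\tau$ \emph{good} if $\mb Z(\tau)\notin\mc K_\delta$ and $\|\mb a(\tau)-\mb a\|_\infty\le\delta$.

Suppose that the processes are close at the start of a good slot. They then use the same rate vector $\mb g$ until the first delivery. In either process, the slot has no delivery with probability $1-\epsilon\sum_ng_n+O(\epsilon^2)$, and a single delivery, on link $n$, with probability $\epsilon g_n+O(\epsilon^2)$. We couple them to have the same one of these outcomes with probability $1-O(\epsilon^2)$, in which case they remain close. In a slot that is not good, they remain close unless a delivery occurs, which has probability at most $2\epsilon\overline\lambda$.

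Sum over the slots, and let $t\to\infty$ and then $\epsilon\to0$. The probability of losing closeness has limit superior at most $2\overline\lambda s\rho(\delta)$, which is arbitrarily small. For bounded Lipschitz $f$, Proposition \ref{prop:gibbs} and Step 1 now give
\begin{align*}
\limsup_{\epsilon\to0}\limsup_{t\to\infty}\big|\bE[f(\mb Z(t))]-\bE[f(\mb Y)]\big|\le2\|f\|_\infty\kappa_1(1+b/\theta)e^{-\kappa_2s},
\end{align*}
and we let $s\to\infty$. The second moment bound extends this to all Lipschitz $f$.

Finally, $g_n(\cdot+\mb a)$ is bounded and continuous almost everywhere. It therefore lies between bounded Lipschitz functions with arbitrarily close $\pi_{\mb a}$-integrals. Since $\mb g(\mb Z(t)+\mb a(t))=\mb g(\mb Z(t)+\mb a)$ in good slots, the delivery rates converge as well.

\section{Proof of Proposition \ref{prop:dom}}
\label{app:dom}

\begin{lemma}
\label{lem:id}
We have $x_n>0$, the identities \eqref{eqn:renewal} hold, and
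\begin{align}
\bE[h(\mb Y+\mb a)]&=N+\ip{\mb a}{\mb x},\label{eqn:energy}\\
\bE[(x_nY_n-1)^+]&\le c_n^2/2.\label{eqn:excess}
\end{align}
\end{lemma}
\begin{IEEEproof}
Take $z_n=0$ in \eqref{eqn:flux} and integrate over the other coordinates. This shows that $Y_n$ has the density $f_n(s)=\bE[g_n(\mb Y+\mb a)\id_{\{Y_n>s\}}]$. In particular, $x_n=f_n(0)>0$ and $f_n(s)=x_n\Pr\{L_n>s\}$. For any $\psi\ge0$, Tonelli's theorem gives
\begin{align*}
\bE[\psi(Y_n)]=x_n\bE\Big[\int_0^{L_n}\psi(s)ds\Big].
\end{align*}
The choices $\psi(s)=1$ and $\psi(s)=s$ give \eqref{eqn:renewal}. The first also reads $\bE[Y_ng_n(\mb Y+\mb a)]=1$, which is the conservation law of \cite{talak2018}. Summing it over $n$ and using $h(\mb y)=\ip{\mb y}{\mb g(\mb y)}$ gives \eqref{eqn:energy}. The choice $\psi(s)=(x_ns-1)^+$ gives $\bE[(x_nY_n-1)^+]=\frac12\bE[((x_nL_n-1)^+)^2]\le c_n^2/2$.
\end{IEEEproof}

By Pr\'ekopa's theorem \cite{prekopa1973}, integrating a log-concave function over some of its variables yields a log-concave function. The function $e^{-h(\mb z+\mb a)}\id_{\{\mb z\ge\mb 0\}}$ is log-concave in $(\mb z,\mb a)$, so $F\triangleq-\log\Phi$ is convex. Differentiating the lower limit in \eqref{eqn:gibbs} gives $\partial_nF(\mb a)=f_n(0)=x_n$. Hence
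\begin{align*}
\Pr\{\mb Y\ge\mb z\}=e^{F(\mb a)-F(\mb a+\mb z)}\le e^{-\ip{\mb x}{\mb z}} .
\end{align*}
In particular $\bE[Y_n]\le1/x_n$, and \eqref{eqn:renewal} gives $c_n\le1$.

Now let $\mb x^*$ be the center of a closed Euclidean ball of radius $\delta$ in the interior of $\Lambda$. For $\mb x'$ in this ball, the inequality $h(\mb y)\ge\ip{\mb x'}{\mb y}$ gives $F(\mb a)\ge\ip{\mb x'}{\mb a}+\sum_n\log x_n'$. Taking $\mb x'=\mb x^*+\delta\mb a/\|\mb a\|_2$, we obtain
\begin{align*}
F(\mb a)-\ip{\mb x^*}{\mb a}\ge\delta\|\mb a\|_2-O(1).
\end{align*}
The left-hand side therefore attains its minimum, and $\mb x(\mb a)=\mb x^*$ at a minimizer.

\section{Proof of Proposition \ref{prop:regular}}
\label{app:regular}

For $\mb y\in\bR^N$, let $\mc Q(\mb y)\triangleq\{\mb u\ge\mb y:h(\mb u)\le h(\mb y)\}$. This set is nonempty and convex. It is compact because $h(\mb u)\ge\lambda_np_nu_n$ for each $n$. By monotonicity, $h=h(\mb y)$ on it. Let $\mb u(\mb y)$ be its lexicographically largest point. This map is semialgebraic and hence measurable.

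\begin{lemma}
\label{lem:raise}
(i) For almost every $\mb y$, at most $m$ links satisfy $u_n(\mb y)=y_n$.

(ii) Suppose that $y_n<u_n(\mb y)$, that $\mb y'$ differs from $\mb y$ only in coordinate $n$, and that $y_n'\le u_n(\mb y)$. Then $h(\mb y')=h(\mb y)$ and $\mb u(\mb y')=\mb u(\mb y)$.
\end{lemma}
\begin{IEEEproof}
Write $\mb u=\mb u(\mb y)$.

(i) By maximality, $h(\mb u+s\mb e_n)>h(\mb u)$ for all $n$ and $s>0$. For small $s$, a vertex of $\Lambda$ that is optimal for $\mb u+s\mb e_n$ is also optimal for $\mb u$, and so its $n$th coordinate is positive. Averaging these $N$ vertices shows that $\mb u$ is balanced. Now suppose that $\mb y$ and $\mb u$ agree on a set of $m+1$ coordinates. The restriction of $\mb y$ to that set then lies in the projection of a finite union of cones of dimension at most $m$. Such vectors $\mb y$ form a null set.

(ii) Write $\mb u'=\mb u(\mb y')$. Since $u_n>y_n$, the vector $\mb v\triangleq(1-s)\mb u+s\mb u'$ satisfies $\mb v\ge\mb y$ for small $s>0$. Thus
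\begin{align*}
h(\mb y)\le h(\mb v)\le(1-s)h(\mb y)+sh(\mb y')\le h(\mb y),
\end{align*}
where the last step uses $\mb y'\le\mb u$. Hence $h(\mb y')=h(\mb y)$, $\mb u\in\mc Q(\mb y')$ and $\mb v\in\mc Q(\mb y)$. The first membership shows that $\mb u'-\mb u$ is lexicographically nonnegative. The second shows that $\mb v-\mb u=s(\mb u'-\mb u)$ is lexicographically nonpositive. So $\mb u'=\mb u$.
\end{IEEEproof}

Define the raised ages, the set of links that cannot be raised, and their mean contribution by
\begin{align*}
\mb U\triangleq\mb u(\mb Y+\mb a)-\mb a,\qquad\mc T\triangleq\{n:U_n=Y_n\},\qquad\beta_n\triangleq\bE[Y_n\id_{\{n\in\mc T\}}].
\end{align*}
Fix all ages except $Y_n$. By Lemma \ref{lem:raise}(ii), the values of $Y_n$ for which $n\notin\mc T$ form a possibly empty interval $[0,\sigma)$. On this interval, $U_n=\sigma$ and the density \eqref{eqn:gibbs} is constant. Hence $\bE[U_n\id_{\{n\notin\mc T\}}]=2\bE[Y_n\id_{\{n\notin\mc T\}}]$, that is,
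\begin{align}
\label{eqn:half}
\bE[U_n]=2\bE[Y_n]-\beta_n .
\end{align}
For every $\mb x'\in\Lambda$, we have $\ip{\mb x'}{\mb U+\mb a}\le h(\mb U+\mb a)=h(\mb Y+\mb a)$. By \eqref{eqn:energy},
\begin{align}
\label{eqn:price}
\ip{\mb x'}{\bE[\mb U]}\le N+\ip{\mb a}{\mb x-\mb x'} .
\end{align}
Therefore,
\begin{align}
\label{eqn:self}
\sum_{n=1}^Nc_n^2\stackrel{(a)}{=}2\ip{\mb x}{\bE[\mb Y]}-N
\stackrel{(b)}{\le}\sum_{n=1}^Nx_n\beta_n
\stackrel{(c)}{\le}\bE[|\mc T|]+\sum_{n=1}^N\bE[(x_nY_n-1)^+]
\stackrel{(d)}{\le}m+\frac12\sum_{n=1}^Nc_n^2 .
\end{align}
Here $(a)$ is \eqref{eqn:renewal}; $(b)$ uses \eqref{eqn:half} and \eqref{eqn:price} with $\mb x'=\mb x$; $(c)$ uses $v\le1+(v-1)^+$; and $(d)$ uses Lemma \ref{lem:raise}(i) and \eqref{eqn:excess}. Rearranging proves the proposition. Substituting the result back into \eqref{eqn:self} also gives
\begin{align}
\label{eqn:beta}
\sum_{n=1}^Nx_n\beta_n\le2m .
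\end{align}

\section{Proof of Proposition \ref{prop:opt}}
\label{app:opt}

Under the given policy, the vectors $(\bE[H_n(T)]/(\epsilon T))_n$ lie in $\Lambda$. Let $\mb x'$ be a limit point as $T\to\infty$. The definition of $r$, together with \eqref{eqn:runs} and Jensen's inequality, gives
\begin{align}
\label{eqn:lower}
h(\bmu)-\ip{\bmu}{\mb x'}\le r,\qquad A_n\ge\frac1{2x_n'} .
\end{align}
The second inequality is the standard lower bound (cf. \cite{talak2020}). It implies $x_n'>0$ for all $n$.

(i) Since $r\le r(\eta)$, we have $\ip{\mb a}{\mb x-\mb x'}\le0$. By \eqref{eqn:price} and the arithmetic-geometric mean inequality, $\prod_nx_n'\bE[U_n]\le1$. Let $s_n\triangleq\beta_n/\bE[Y_n]\in[0,1]$. By \eqref{eqn:half},
\begin{align*}
\bE[U_n]=(2-s_n)\bE[Y_n]\ge2^{1-s_n}\bE[Y_n].
\end{align*}
Hence
\begin{align*}
\prod_{n=1}^N\frac{\bE[Y_n]}{A_n}\le\prod_{n=1}^N2x_n'\bE[Y_n]\le2^{\sum_ns_n}.
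\end{align*}
Finally, \eqref{eqn:renewal} gives $s_n\le2x_n\beta_n$. By \eqref{eqn:beta}, $\sum_ns_n\le\min\{N,4m\}$.

(ii) The vector $(1-\delta)\mb x'$ is interior to $\Lambda$. By Proposition \ref{prop:dom}, it equals $\mb x(\mb a)$ for some $\mb a$. The regret bound follows from \eqref{eqn:lower}. By \eqref{eqn:renewal} and \eqref{eqn:lower}, we have $(1-\delta)\bE[Y_n]\le(1+c_n^2)A_n$. Since $c_n^2\le1$ and $\sum_nc_n^2\le2m$, the sum $\sum_nc_n^2\omega_nA_n$ is at most the sum of the $2m$ largest terms $\omega_nA_n$.

\section{Proof of Proposition \ref{prop:trade}}
\label{app:trade}

The reward rate $\ip{\bmu}{\mb x(\eta\bmu)}$ is the derivative of the convex function $\eta\mapsto F(\eta\bmu)$. Hence $r(\eta)$ is nonincreasing.

Write $\mb Y=\eta\mb v+\mb u$, where $\mb v\ge\mb 0$ is supported on $\mc D$ and $\mb u\ge\mb 0$ on its complement. Let $\Delta(\mb x')\triangleq h(\bmu)-\ip{\bmu}{\mb x'}$. The pair $(\mb v,\mb u)$ has density proportional to $e^{-G_\eta}$, where
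\begin{align*}
G_\eta(\mb v,\mb u)\triangleq h(\eta\bmu+\eta\mb v+\mb u)-\eta h(\bmu)=\max_{\mb x'}\Big\{\eta\big(\ip{\mb v}{\mb x'}-\Delta(\mb x')\big)+\ip{\mb u}{\mb x'}\Big\}
\end{align*}
and the maximum is over the vertices of $\Lambda$. Let $h^*(\mb u)$ be the maximum of $\ip{\mb u}{\mb x'}$ over the vertices with $\Delta(\mb x')=0$. These vertices vanish on $\mc D$. The other vertices give the constraints $\ip{\mb v}{\mb x'}\le\Delta(\mb x')$ that define $\mc P$. Their right-hand sides are positive, so $\mc P$ has dimension $d$, and for almost every $\mb v$ none of them holds with equality. Thus, almost everywhere,
\begin{align*}
\lim_{\eta\to\infty}G_\eta(\mb v,\mb u)=\begin{cases}h^*(\mb u)&\text{if }\mb v\in\mc P;\\ \infty&\text{otherwise}.\end{cases}
\end{align*}

Every link outside $\mc D$ is served by some optimal vertex. So there is $\theta'>0$ such that, for $\eta\ge1$,
\begin{align*}
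G_\eta\ge h^*(\mb u)\ge\theta'\|\mb u\|_1,\qquad G_\eta\ge h(\bmu+\mb v)-h(\bmu)\ge\theta\|\mb v\|_1-h(\bmu).
\end{align*}
Dominated convergence therefore applies to the integrals of $e^{-G_\eta}$, $\mb ve^{-G_\eta}$, $\mb ue^{-G_\eta}$ and $G_\eta e^{-G_\eta}\le e^{-G_\eta/2}$. In the limit, $\mb v$ is uniform on $\mc P$, and $\mb u$ is independent of it with density proportional to $e^{-h^*}$. This proves the claims about the ages.

Finally, $h^*$ is positively homogeneous in $N-d$ variables, so its mean under this density is $N-d$. By \eqref{eqn:energy}, $\eta\,r(\eta)=N-\bE[G_\eta]\to d$.

\end{document}
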